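# On the Rotation of Search Directions at Euclidean Kinks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The derivative-free method of Frimannslund and Steihaug repeatedly replaces its search directions by the eigenvectors of a matrix of second differences. We ask what this rotation does where there is no Hessian to approximate. At a kink of the form $\|Bx\|_2$, with the differences centered on the kink, we prove that it drives the directions toward right singular vectors of $B$. Every rotation multiplies a natural measure of misalignment by at most $149/150$, for every dimension, every $B$ and every orthonormal basis. The worst asymptotic factor is exactly $3-2\sqrt2$. We apply this to $f=g+\|h\|_2$, with $g,h$ continuously differentiable and a compact level set. For a variant of the method with wide, centered differences, every limit point of unsuccessful iterates is stationary for $f$ or is a KKT point of $\min\{g:h=0\}$. The corresponding statement for the maximum norm is false.**

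***Keywords*—Generating Set Search, Average Curvature, Nonsmooth Optimization, Exact Penalty Functions.**

## I. INTRODUCTION

Many objective functions are smooth except on a thin set, and their minimizers tend to lie in that set. We consider

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=g(x)+\|h(x)\|, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and the norm is Euclidean. This class contains the exact $\ell_2$ penalty functions for equality constraints. For $m=1$ it consists of the maxima of two smooth functions. Only values of $f$ are available, not those of $g$ and $h$.

Generating set search (GSS) with fixed directions can stall on such functions, because the cone of descent directions may be too narrow to contain a search direction [10]. One remedy is to use information about where the kinks are [3]. Another is to use a sequence of directions that is dense in the sphere [2], [4]. The latter gives Clarke stationarity for general Lipschitz functions, but density does not bound the time needed to find a descent direction.

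Frimannslund and Steihaug [6], [7], in the tradition of Rosenbrock [12], rotate an orthonormal set of directions. They collect second differences along the current directions in an *average curvature* matrix and continue with its eigenvectors. For sufficiently smooth $f$ this matrix approximates the Hessian, which leads to second-order convergence results [1]. Nondifferentiable functions are part of the motivation in [7], but the convergence theory there does not cover them.

At a kink the matrix grows without bound as the differences are refined, and after rescaling it still depends on the directions along which it was measured. The rotation is then a nonlinear iteration on orthonormal bases. *Does this iteration converge, and does it find the directions along the kink?* To our knowledge the question has not been considered.

The closest analogue concerns the BFGS method. Lewis and Overton [11] observed that the eigenvectors of its matrices separate the smooth from the nonsmooth directions. BFGS is known to converge on the Euclidean norm [9], and further convergence results that do not rely on this separation are given in [14]. In the analysis of piecewise smooth functions in [8], the separation is a hypothesis.

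In this paper we prove such a separation for the average curvature rotation, with centered differences, at every kink of the form $\|Bx\|$. Convergence is global and linear, at a rate independent of the dimension, the rank and the conditioning of $B$. As a consequence, a deterministic GSS method with $2n$ directions has a convergence guarantee for (1) with no density assumption.

Section II describes the method, and Section III computes the average curvature at a kink. Sections IV and V treat the convergence of the directions and of the iterates. Section VI gives three functions that mark the limits of the results, and Section VII concludes.

## II. GENERATING SET SEARCH USING CENTERED DIFFERENCES

Let $Q=[q_1\ \cdots\ q_n]$ be orthogonal. For a center $x$ and a width $t>0$, put $d_{ij}^\pm=(q_i\pm q_j)/2$ and

$$(C_Q)_{ij}=\frac{f(x+td^+_{ij})-f(x+td^-_{ij})-f(x-td^-_{ij})+f(x-td^+_{ij})}{t^2}. \tag{2}$$

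For $i\ne j$ this is the rectangle formula of [7] on a square centered at $x$. For $i=j$ it is the three-point second difference. A *rotation* replaces $Q$ by $Q^+=QU$, where $U$ is any orthogonal matrix of eigenvectors of $C_Q$. The columns of $Q^+$ are then eigenvectors of $QC_QQ^T$, as in [7].

The method is given in Figure 1. The function $\rho$ is positive and nondecreasing on $(0,\infty)$, with $\rho(\delta)/\delta\to0$ as $\delta\downarrow0$.

> Choose $x_0$, $\delta_0>0$, an orthogonal $Q_0$ and an integer $L\ge1$. For $k=0,1,\ldots$:
>
> 1. Look for $q$ among the columns of $Q_k$ and $-Q_k$ with $f(x_k+\delta_kq)<f(x_k)-\rho(\delta_k)$.
> 2. If there is one, set $x_{k+1}=x_k+\delta_kq$ and choose $\delta_{k+1}\in\{\delta_k,2\delta_k\}$. Otherwise the iteration is *unsuccessful*: set $x_{k+1}=x_k$ and $\delta_{k+1}=\delta_k/2$.
> 3. Either keep $Q_{k+1}=Q_k$, or rotate $Q_k$ with center $x_k$ and width $t_k=\sqrt{\delta_k}$. Rotate at least once in any $L$ consecutive iterations.

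*Figure 1. Sufficient decrease GSS with centered curvature information.*

The implementation in [7] has one step length for each pair of directions and builds its rectangles largely from points already sampled. We use a common step length, and our squares are centered and eventually much wider than the step. This costs $2n^2$ evaluations per rotation. Our results on the iterates concern this variant.

## III. AVERAGE CURVATURE AT A KINK

We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the sum of the singular values, and $\circ$ for the entrywise product. An unmarked matrix norm is the spectral norm. We use Schur's theorem, that an entrywise product of positive semidefinite matrices is positive semidefinite, without further mention.

The local model of (1) at a zero of $h$ is

$$f(x)=c^Tx+\|Bx\|,\qquad B\in\mathbb R^{m\times n}. \tag{3}$$

Put $b_i=Bq_i$, $r_i=\|b_i\|$, $D=\operatorname{diag}(r_i)$ and $G_{ij}=b_i^Tb_j$. At any center with $Bx=0$, formula (2) gives $C_Q=(2/t)M$, where

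$$M_{ij}=M(Q)_{ij}=\tfrac12\big(\|b_i+b_j\|-\|b_i-b_j\|\big). \tag{4}$$

A rotation by eigenvectors of $M$ will be called *exact*. We measure its progress by the *misalignment*

$$\Delta(Q)=\sum_{i=1}^n\|Bq_i\|-\|B\|_*=\operatorname{tr}D-\operatorname{tr}G^{1/2}.$$

By Cauchy–Schwarz, $\Delta(Q)\le\sqrt n\,\|B\|_F$.

**Lemma 1:** Let $A=(B^TB)^{1/2}$. Then

$$2\Delta(Q)=\sum_{r_i>0}\frac{\|Aq_i-r_iq_i\|^2}{r_i}. \tag{5}$$

Thus $\Delta(Q)\ge0$, with equality exactly when every $q_i$ is a right singular vector of $B$. For each unit vector $v\in\ker B$,

$$\sum_i r_i(v^Tq_i)^2\le2\Delta(Q). \tag{6}$$

*Proof.* We have $\|Aq_i\|=r_i$, so $\|Aq_i-r_iq_i\|^2=2r_i(r_i-q_i^TAq_i)$. Since $\sum_iq_i^TAq_i=\|B\|_*$, this gives (5). Inequality (6) follows from $v^T(Aq_i-r_iq_i)=-r_iv^Tq_i$. □

We need two companions of $M$,

$$S_{ij}=\tfrac12\big(\|b_i+b_j\|+\|b_i-b_j\|\big),\qquad E_{ij}=r_i+r_j-S_{ij}.$$

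Each of $M$, $S$ and $E$ has the same diagonal as $D$. The positivity statement in the next lemma is classical [13]: $M$ and $E$ are, up to a factor, the covariances of the odd and even parts of Lévy's Brownian motion.

**Lemma 2:** The matrices $M$ and $E$ are positive semidefinite, and

$$G=M\circ S,\qquad M_{ij}^2+S_{ij}^2=r_i^2+r_j^2, \tag{7}$$

$$2(r_i+r_j)E_{ij}=2r_ir_j+E_{ij}^2+M_{ij}^2. \tag{8}$$

If $G$ is positive definite, so is $M$.

*Proof.* Suppose first that the $b_i$ are scalars. Then $E_{ij}=\min(|b_i|,|b_j|)$ is the inner product of the indicator functions of $[0,|b_i|]$ and $[0,|b_j|]$. Also $M_{ij}=\operatorname{sgn}(b_i)\operatorname{sgn}(b_j)E_{ij}$, so both matrices are positive semidefinite. The general case follows by averaging, since $\|b\|=\sqrt{\pi/2}\;\mathbb E|\xi^Tb|$ for a standard Gaussian vector $\xi$.

The identities (7) are polarization and the parallelogram law. Substituting $S_{ij}=r_i+r_j-E_{ij}$ in the second gives (8). Substituting in the first gives $G=DM+MD-M\circ E$. Hence $Mz=0$ implies $z^TGz\le0$, which proves the last claim. □

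When all $r_i$ are positive, the Cauchy matrix with entries $1/(r_i+r_j)=\int_0^\infty e^{-sr_i}e^{-sr_j}\,ds$ is also positive semidefinite.

## IV. CONVERGENCE THEORY FOR THE DIRECTIONS

### A. The global rate

In the next two lemmas $G$ is positive definite. Let $M=R^TR$ be the Cholesky factorization, with $R$ upper triangular, and define

$$\gamma=\sum_{i<j}R_{ij}^2=\sum_j\big(r_j-R_{jj}^2\big).$$

We will show that a rotation gains at least a fixed multiple of $\gamma$, and that $\Delta$ is at most a fixed multiple of $\gamma$. Without the term in $\gamma$, the first lemma can be deduced from Fiedler's inequality $M\circ M^{-1}\succeq I$ [5], which suggested it. The proof below is direct.

**Lemma 3:** If $G$ is positive definite, then $\operatorname{tr}(M^{-1}G)\le\operatorname{tr}D-\gamma/6$.

*Proof.* Fix $j$ and let $z=R^{-1}e_j$. Since $M^{-1}$ is the sum over $j$ of the matrices $zz^T$, it suffices to prove

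$$z^TGz\le r_j-\tfrac16\big(r_j-R_{jj}^2\big). \tag{9}$$

We have $z_i=0$ for $i>j$, and $(Mz)_i=R_{ji}=0$ for $i<j$. Thus $z_i(Mz)_i$ equals $1$ for $i=j$ and $0$ otherwise. Put

$$K_{ik}=E_{ik}-E_{ij}-E_{jk}+E_{jj},\qquad d_i=r_i-E_{ij}.$$

Then $S_{ik}=d_i+d_k+r_j-K_{ik}$ and $d_j=0$. From $G=M\circ S$ we obtain

$$z^TGz=2\sum_id_iz_i(Mz)_i+r_jz^TMz-z^T(M\circ K)z=r_j-z^T(M\circ K)z. \tag{10}$$

To bound $K$ from below, define

$$\omega_i=\frac{\sqrt{r_j}}{r_i+r_j},\qquad \tau_i=\frac{r_i-r_j}{r_i+r_j}.$$

Then $1-\tau_i\tau_k=2(r_i+r_k)\omega_i\omega_k$, so (8) can be written

$$E_{ik}-\omega_i\omega_kM_{ik}^2=\frac{2r_ir_k+E_{ik}^2+\tau_i\tau_kM_{ik}^2}{2(r_i+r_k)}.$$

The right-hand side is the entrywise product of a positive semidefinite matrix and the Cauchy matrix, so it is positive semidefinite.

Let $\psi_i=Re_i$, so that $\psi_i^T\psi_k=M_{ik}$. We have shown that $E$ dominates, in the semidefinite order, the Gram matrix of the vectors $\chi_i=\omega_i\,\psi_i\otimes\psi_i$. Since $K_{ik}=(e_i-e_j)^TE(e_k-e_j)$, the matrix $K$ dominates the Gram matrix of the vectors $\chi_i-\chi_j$. Using $\sum_iz_i\psi_i=e_j$, we get

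$$
\begin{aligned}
z^T(M\circ K)z&\ge\Big\|\sum_iz_i\,\psi_i\otimes(\chi_i-\chi_j)\Big\|^2\\
&=\Big\|\sum_iz_i\omega_i\,\psi_i\otimes\psi_i\otimes\psi_i-\omega_j\,e_j\otimes\psi_j\otimes\psi_j\Big\|^2.
\end{aligned}
$$

The sum in the last line is a symmetric tensor. The expression is therefore at least $\omega_j^2$ times the squared distance from $e_j\otimes\psi_j\otimes\psi_j$ to the space of symmetric tensors.

That tensor has squared norm $r_j^2$. Its orthogonal projection on the symmetric tensors is the average over the three positions of $e_j$, and has squared norm $(r_j^2+2r_jR_{jj}^2)/3$. The squared distance is thus $\frac23r_j(r_j-R_{jj}^2)$. Since $\omega_j^2=1/(4r_j)$, equation (10) gives (9). □

**Lemma 4:** If $G$ is positive definite and $r_1\le\cdots\le r_n$, then $\Delta(Q)\le\frac{25}{2}\gamma$.

*Proof.* If $\gamma=0$, then $M$ and $G$ are diagonal and $\Delta=0$. Assume $\gamma>0$. We first split the off-diagonal part of $G$ as

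$$G-D^2=FD+DF^T+DW+WD, \tag{11}$$

where $W$ is symmetric and

$$\operatorname{tr}F=0,\qquad\|D^{-1/2}F\|_F^2\le2\gamma,\qquad\|W\|_*\le2\gamma. \tag{12}$$

Write $R=\Sigma+N$, with $\Sigma$ diagonal and $N$ strictly upper triangular. Let $Y=N^TN$, which has trace $\gamma$, and let $Y_0$ be its diagonal part. Then

$$G-D^2=(M-D)\circ S=(\Sigma N+N^T\Sigma)\circ S+(Y-Y_0)\circ S.$$

Set $F_{ij}=R_{ii}R_{ij}S_{ij}/r_j$ for $i<j$, and $F_{ij}=0$ otherwise. The first term on the right is then $FD+DF^T$. We have $R_{ii}^2\le r_i$, and (7) gives $S_{ij}^2\le2r_j^2$ for $i<j$. This proves the bound on $F$.

Next put

$$\Gamma_{ij}=\frac{E_{ij}}{r_i+r_j},\qquad W=Y-Y\circ\Gamma-\tfrac12Y_0.$$

The matrix $\Gamma$ is positive semidefinite with diagonal entries $1/2$. Comparing entries gives $DW+WD=(Y-Y_0)\circ S$. The matrices $Y$, $Y\circ\Gamma$ and $Y_0/2$ are positive semidefinite with traces $\gamma$, $\gamma/2$ and $\gamma/2$. This proves (11) and (12).

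For $0\le\theta\le1$ let

$$P=\big((1-\theta)D^2+\theta G\big)^{1/2},\qquad\phi(\theta)=\operatorname{tr}D-\operatorname{tr}P.$$

Then $\phi(0)=0$ and $\phi(1)=\Delta$. Since $P^2$ and $D^2$ have the same diagonal,

$$\|(P-D)D^{-1/2}\|_F^2=2\phi(\theta).$$

Since $P^2\succeq(1-\theta)D^2$, we also have $\|DP^{-1}\|\le(1-\theta)^{-1/2}$ for $\theta<1$. By (11) and $\operatorname{tr}F=0$,

$$
\begin{aligned}
\phi'(\theta)&=-\tfrac12\operatorname{tr}\big(P^{-1}(G-D^2)\big)\\
&=-\operatorname{tr}(DP^{-1}W)-\operatorname{tr}(DP^{-1}F)\\
&=-\operatorname{tr}(DP^{-1}W)+\operatorname{tr}\big(DP^{-1}\,(P-D)D^{-1/2}\,D^{-1/2}F\big).
\end{aligned}
$$

The bounds (12) now give

$$\phi'(\theta)\le\frac{2\gamma+2\sqrt{\gamma\,\phi(\theta)}}{\sqrt{1-\theta}}.$$

The function $\Phi(y)=\sqrt y-\ln(1+\sqrt y)$ has derivative $1/(2+2\sqrt y)$ on $[0,\infty)$. Hence the derivative of $\Phi(\phi(\theta)/\gamma)$ is at most $(1-\theta)^{-1/2}$, and integration yields $\Phi(\Delta/\gamma)\le2$. Since $\Phi$ is increasing and $\Phi(25/2)>2.02$, the result follows. □

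We can now prove the main result, in a form that allows errors in the curvature matrix.

**Theorem 5:** Let $B$ be any real $m\times n$ matrix and let $Q$ be orthogonal. Let $X$ be symmetric with $\|X-M(Q)\|\le\eta$, and let $U$ be any orthogonal matrix of eigenvectors of $X$. Then

$$\Delta(QU)\le\frac{149}{150}\,\Delta(Q)+n\eta.$$

In particular, $k$ exact rotations give $\Delta(Q_k)\le(149/150)^k\Delta(Q_0)$.

*Proof.* For every $\epsilon>0$,

$$\operatorname{tr}\big((M+\epsilon I)^{-1}G\big)\le\operatorname{tr}D-\Delta(Q)/75. \tag{13}$$

If $G$ is positive definite, this follows from Lemmas 3 and 4, since reordering the columns of $Q$ changes neither side. In general, append the rows of $sI$ to $B$ and let $s\downarrow0$. Both sides of (13) are continuous in $s$.

The matrix $X'=X+(\eta+\epsilon)I$ satisfies $X'\succeq M+\epsilon I$ and $\operatorname{tr}X'\le\operatorname{tr}D+n(2\eta+\epsilon)$. Let $\mu_k>0$ be its eigenvalue for the column $u_k$ of $U$. By the arithmetic–geometric mean inequality,

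$$\|BQu_k\|=\sqrt{u_k^TGu_k}\le\frac12\Big(\mu_k+\frac{u_k^TGu_k}{\mu_k}\Big). \tag{14}$$

Summing and using (13), we obtain

$$\sum_k\|BQu_k\|\le\tfrac12\operatorname{tr}X'+\tfrac12\operatorname{tr}(X'^{-1}G)\le\operatorname{tr}D-\frac{\Delta(Q)}{150}+n\eta+\frac{n\epsilon}2.$$

Subtract $\|B\|_*$ and let $\epsilon\downarrow0$. □

**Corollary 6:** In (3), suppose $B\neq0$ and $c=c_0+B^T\lambda$ with $0\ne c_0\in\ker B$. After any number

$$k\ge150\ln\frac{4n^2(1+\|\lambda\|)\|B\|_F}{\|c_0\|}$$

of exact rotations, one of the $2n$ search directions satisfies $c^Tq+\|Bq\|\le-\|c_0\|/(2\sqrt n)$.

*Proof.* Let $v=c_0/\|c_0\|$. Some search direction has $v^Tq\le-1/\sqrt n$, and then $\|Bq\|\le2n\Delta$ by (6). Hence

$$c^Tq+\|Bq\|\le-\|c_0\|/\sqrt n+2n(1+\|\lambda\|)\Delta.$$

Now use $\Delta\le e^{-k/150}\sqrt n\,\|B\|_F$. □

For comparison, fix $n$, let $B$ be the projection on the first $p<n$ coordinates, and let $c=\epsilon e_n$. The descent directions at the origin occupy a fraction of order $\epsilon^p$ of the sphere, so uniform sampling needs on the order of $\epsilon^{-p}$ trials. The rotation finds one with $O(n^2\log(n/\epsilon))$ evaluations.

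### B. The asymptotic rate

Let $p\ge1$ be the rank of $B$, and let $\nu(Q)$ be the sum of the $n-p$ smallest $r_i$. It vanishes exactly when $n-p$ of the directions span $\ker B$.

**Theorem 7:** Fix $B$. For exact rotations, as $\Delta(Q)\to0$,

$$\Delta(Q^+)\le\big(3-2\sqrt2+o(1)\big)\Delta(Q),\qquad \nu(Q^+)\le o(1)\,\nu(Q).$$

No constant smaller than $3-2\sqrt2$ is valid for all $B$.

*Proof.* Write $BQ=[B_1\ B_2]$ with the $p$ longest columns first, and partition $D$, $G$ and $M$ accordingly. By Lemma 1 and compactness, $Q$ approaches the set of bases of singular vectors. Thus $r_1,\ldots,r_p$ stay away from zero, $\nu\to0$, and

$$w=\sum_{i<j\le p}w_{ij}\to0,\qquad\text{where }\ w_{ij}=\frac{G_{ij}^2}{2r_ir_j(r_i+r_j)}.$$

The matrix $Z=G_{11}^{1/2}-D_1$ is $O(\sqrt w)$ and satisfies $D_1Z+ZD_1+Z^2=G_{11}-D_1^2$. Hence $Z_{ij}=G_{ij}/(r_i+r_j)+O(w)$ for $i\ne j$, and $2r_iZ_{ii}=-(Z^2)_{ii}$. It follows that $\operatorname{tr}Z=-w+o(w)$. The matrices $BB^T$ and $B_1B_1^T$ have rank $p$ and differ by $O(\nu^2)$. Therefore

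$$\|B\|_*=\operatorname{tr}D_1-w+o(\nu+w),\qquad\Delta(Q)=(1+o(1))(\nu+w). \tag{15}$$

Since $|M_{ij}|\le\min(r_i,r_j)$, the blocks $M_{12}$ and $M_{22}$ are $O(\nu)$, while $M_{11}=D_1+o(1)$. So $M$ has $n-p$ eigenvalues of size $O(\nu)$, and the others stay away from zero.

Let $(y_1,y_2)$ be a unit eigenvector for a small eigenvalue $\mu$. For $i\le p<j$ we have $S_{ij}=r_i+O(\nu)$, so (7) gives $M_{12}=D_1^{-1}B_1^TB_2+O(\nu^2)$. Thus

$$y_1=-(M_{11}-\mu I)^{-1}M_{12}y_2=-(B_1^TB_1)^{-1}B_1^TB_2y_2+o(\nu).$$

The range of $B_1$ contains that of $B_2$, so $B_1y_1+B_2y_2=o(\nu)$. This proves the assertion about $\nu$.

The other $p$ eigenvectors form a matrix $V$ with blocks $V_1$ and $V_2=O(\nu)$. Up to $O(\nu^2)$, we have $V_1^TV_1=I$, $V^TMV=V_1^TM_{11}V_1$ and $V^TGV=V_1^TG_{11}V_1$. By (14), applied with the eigenvalues of $M$, their total contribution to $\sum_k\|BQu_k\|$ is at most

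$$\tfrac12\operatorname{tr}D_1+\tfrac12\operatorname{tr}(M_{11}^{-1}G_{11})+O(\nu^2).$$

Put $\kappa_{ij}=(r_i+r_j)/S_{ij}$. Expanding $M_{11}^{-1}$ to second order about $D_1$ gives

$$
\begin{aligned}
\operatorname{tr}(M_{11}^{-1}G_{11})&=\operatorname{tr}D_1+\sum_{i<j\le p}\frac{(r_i+r_j)M_{ij}^2-2M_{ij}G_{ij}}{r_ir_j}+o(w)\\
&=\operatorname{tr}D_1-2\sum_{i<j\le p}\kappa_{ij}(2-\kappa_{ij})w_{ij}+o(w).
\end{aligned}
$$

Together with (15), this yields

$$\Delta(Q^+)\le\sum_{i<j\le p}(\kappa_{ij}-1)^2w_{ij}+o(\nu+w).$$

By (7), $1\le\kappa_{ij}\le\sqrt2+o(1)$. Since $(\sqrt2-1)^2=3-2\sqrt2$, the bound follows.

For sharpness, take $B=\operatorname{diag}(\sigma_1,\sigma_2)$ with $\sigma_1>\sigma_2>0$. The small angle that diagonalizes $G$ is $\alpha\sim G_{12}/(\sigma_1^2-\sigma_2^2)$. The one that diagonalizes $M$ is asymptotic to $M_{12}/(\sigma_1-\sigma_2)\sim\kappa\alpha$, where $\kappa=(\sigma_1+\sigma_2)/\sqrt{\sigma_1^2+\sigma_2^2}$. By (15), $\Delta$ is asymptotic to a positive constant times $\alpha^2$. Hence $\Delta(Q^+)/\Delta(Q)\to(\kappa-1)^2$, and $\kappa\to\sqrt2$ as $\sigma_1/\sigma_2\to1$. □

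### C. Ridges

For the kink in a maximum of two functions, convergence is much faster.

**Theorem 8:** If $B$ has rank one and $\|B\|=1$, every exact rotation satisfies

$$1+\Delta(Q^+)\le\sqrt{1+\Delta(Q)},\qquad\Delta(Q^+)\le4\Delta(Q)^2.$$

For $n\ge2$ and $0<\epsilon\le1/2$, at most $\log_2\ln n+\log_2\ln(1/\epsilon)+O(1)$ rotations are needed to reach $\Delta\le\epsilon$.

*Proof.* After reordering the directions and changing signs, $b_i=a_ib$, where $a$ and $b$ are unit vectors and $a_1\ge\cdots\ge a_n\ge0$. Then $M_{ij}=\min(a_i,a_j)$ and $a=Me_1$. If $Mu_k=\mu_ku_k$, it follows that

$$1+\Delta(Q^+)=\sum_k|u_k^Ta|=\sum_k\mu_k|U_{1k}|.$$

By Cauchy–Schwarz this is at most $\sqrt{M_{11}\operatorname{tr}M}\le\sqrt{1+\Delta(Q)}$, and also at most $\|M\|_F$.

Put $s=a_2+\cdots+a_n$. Since $(j-1)a_j\le s$,

$$\|M\|_F^2=1+2\sum_{j\ge2}(j-1)a_j^2\le1+2s^2,$$

so $\Delta(Q^+)\le s^2$. Also $1-a_1=\sum_{j\ge2}a_j^2/(1+a_1)\le s/2$, so $\Delta(Q)=s-(1-a_1)\ge s/2$. This proves the second inequality.

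Initially $1+\Delta\le\sqrt n$. The first inequality gives $\Delta\le1/8$ after $\log_2\ln n+O(1)$ rotations. From then on, each rotation replaces $4\Delta$ by at most its square. □

## V. CONVERGENCE THEORY FOR THE ITERATES

We return to (1). At a zero $x$ of $h$, the Clarke subdifferential of $f$ is

$$\{\nabla g(x)+h'(x)^T\lambda:\|\lambda\|\le1\}.$$

We call a point stationary if its Clarke subdifferential contains zero.

**Theorem 9:** Let $f=g+\|h\|$ with $g,h$ continuously differentiable, and suppose $\{x:f(x)\le f(x_0)\}$ is compact. The method of Figure 1 has infinitely many unsuccessful iterations, and each limit point $x^*$ of the corresponding iterates satisfies the following.

(i) If $h(x^*)\ne0$, then $\nabla f(x^*)=0$.

(ii) If $h(x^*)=0$, then $x^*$ is a KKT point of $\min\{g:h=0\}$. More precisely, there is a $\lambda$ with

$$\nabla g(x^*)+h'(x^*)^T\lambda=0,\qquad\|\lambda\|^2\le\operatorname{rank}h'(x^*).$$

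*Proof.* Since $f$ is bounded below, for each $\epsilon>0$ only finitely many successful iterations have $\delta_k\ge\epsilon$. After the last of them, steps of length at least $\epsilon$ are halved and shorter ones are at most doubled. Thus $\limsup\delta_k\le2\epsilon$. Hence $\delta_k\to0$, and infinitely many iterations are unsuccessful.

Let $k$ run through unsuccessful iterations with $x_k\to x^*$ and $Q_k\to Q^*$. Put $c=\nabla g(x^*)$ and $B=h'(x^*)$. As $y\to x^*$ and $s\downarrow0$, continuous differentiability gives

$$f(y+sd)=g(y)+s\,c^Td+\|h(y)+sBd\|+o(s), \tag{16}$$

uniformly for $\|d\|\le1$. With $\zeta_k=h(x_k)/\delta_k$, the failure of iteration $k$ implies

$$c^Tq+\|\zeta_k+Bq\|-\|\zeta_k\|\ge-o(1) \tag{17}$$

for all columns $q$ of $\pm Q_k$.

Suppose first that $\zeta_k$ is unbounded, as it must be if $h(x^*)\neq0$. Pass to a subsequence with $\|\zeta_k\|\to\infty$ and $\zeta_k/\|\zeta_k\|\to\lambda$. Then (17) gives $(c+B^T\lambda)^Tq\ge0$ for all columns of $\pm Q^*$, so $c+B^T\lambda=0$. If $h(x^*)\ne0$, then $\lambda=h(x^*)/\|h(x^*)\|$ and (i) holds. Otherwise (ii) holds, with $\lambda$ replaced by $0$ if $B=0$.

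Suppose now that $\zeta_k$ is bounded, so that $h(x^*)=0$. Fix an integer $J\ge1$ and consider the iterations $l$ with $k-JL\le l<k$. Their step lengths are within a factor $2^{JL}$ of $\delta_k$. Hence $x_l-x_k=O(\delta_k)$ and $h(x_l)=O(\delta_k)=o(t_l)$. By (16), each rotation among these iterations uses a matrix with

$$\tfrac12t_lC_{Q_l}=M(Q_l)+o(1).$$

There are between $J$ and $JL$ such rotations, so Theorem 5 gives

$$\Delta(Q_k)\le(149/150)^J\sqrt n\,\|B\|_F+o(1).$$

Letting $k\to\infty$ and then $J\to\infty$, we find $\Delta(Q^*)=0$.

By Lemma 1 the vectors $b_i=Bq_i^*$ are orthogonal, so exactly $\operatorname{rank}B$ of them are nonzero. From (17) and the triangle inequality, $|c^Tq_i^*|\le\|b_i\|$ for every $i$. Define

$$\lambda=-\sum_{b_i\ne0}\frac{c^Tq_i^*}{\|b_i\|^2}\,b_i.$$

Then $(c+B^T\lambda)^Tq_i^*=0$ for all $i$, and $\|\lambda\|^2\le\operatorname{rank}B$. □

No constraint qualification was used. In two common situations the conclusion is full stationarity.

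**Corollary 10:** Under the assumptions of Theorem 9, each such $x^*$ is stationary for $f$ in either of the following cases.

(a) $f$ is the maximum of two continuously differentiable functions.

(b) $\|h'(x)^Ty\|>\|\nabla g(x)\|$ for all unit vectors $y$ and all $x$ in the level set. In this case also $h(x^*)=0$.

*Proof.* For (a), write $\max(f_1,f_2)=\frac12(f_1+f_2)+\frac12|f_1-f_2|$, so that the rank is at most one. In case (b), the equation $\nabla g+h'^T\lambda=0$ forces $\|\lambda\|<1$. This excludes (i) and gives stationarity in (ii). □

Condition (b) says that the constraints are regular on the level set and that the penalty parameter, which is absorbed in $h$, is large enough.

## VI. THREE LIMITING FUNCTIONS

In each example we start at $x_0=0$ with $Q_0=I$. The term $\|x\|^2$ makes the level sets compact and only adds $2I$ to $C_Q$. Every coordinate step increases $f$, and $C_Q$ is diagonal with distinct entries. A rotation can therefore only reorder the directions and change their signs, and the method never moves.

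### A. Function I – The multiplier bound

Let $n=p$, $B=\operatorname{diag}(1,2,\ldots,p)$ and

$$f(x)=\sum_{i=1}^p i\,x_i+\|Bx\|+\|x\|^2.$$

The only multiplier at the origin is $\lambda=-(1,\ldots,1)^T$, so the bound in Theorem 9 is attained. For $p\ge2$ the origin is a KKT point but is not stationary for $f$.

### B. Function II – The maximum norm

Let $f(x)=x_1/2+\|Bx\|_\infty+\|x\|^2$, where

$$B=\begin{bmatrix}1&2&-3&-4\\1&-2&3&-4\\1&-2&-3&4\end{bmatrix}.$$

Any two columns agree in sign in one row and differ in another. Thus $\|b_i\pm b_j\|_\infty=i+j$ for $i\ne j$, and $C_Q=(2/t)\operatorname{diag}(1,2,3,4)+2I$. However, $-(12,6,4,3)^T$ is a descent direction in $\ker B$. The rotation never finds the kernel, and the origin is not a KKT point. So Theorem 9 fails for the maximum norm.

### C. Function III – Squares that are not centered

Let $f(x)=x_1/2+|x_1+2x_2|+\|x\|^2$. Suppose the off-diagonal entry is always computed on the square $[0,t]^2$ in place of the centered square in (2). This square lies on one side of the ridge, so the entry is zero, while the diagonal entries are $2/t+2$ and $4/t+2$. The method stalls although $(-2,1)^T$ is a descent direction. The placement of the squares therefore cannot be arbitrary.

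## VII. DISCUSSION

For a function known to be exactly of the form (3), one could recover $B^TB$ at a point of the kink by squaring second differences. The results above show that no such special treatment is needed. The same centered rule that finds the principal axes of a quadratic in one step finds those of a Euclidean kink at a universal linear rate. It finds the directions along the kink superlinearly.

The best global factor in Theorem 5 lies between $3-2\sqrt2$ and $149/150$, and we have not determined it. Our rates concern the directions, and we have proved no rate for the iterates. It also remains open whether Theorem 9 holds with squares of the same width as the search step, which would allow some function values to be reused as in [7].
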